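# A Short Proof of Index Optimality for Amplified Patrol on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Atkinson, Chung, and Glazebrook (2013) studied patrol against random attackers with bounded attack times. Their amplification theorem concerns a complete graph in which the nodes and the patroller are replicated $m$ times. If $m$ is a multiple of a suitable integer $Q$, then the Lagrangian bound is exact, and some optimal policy visits nodes of highest index from time $Q$ onward. We give a short, self-contained proof. It assigns a permanent team to each node type by ranking a table of numbers, and verifies optimality by counting the nodes reached in $k$ consecutive periods. One may take $Q=\operatorname{lcm}(1,\dots,B)$, where the integer $B$ bounds the attack times. With short additional arguments, we recover the optimality of the index heuristic for one patroller on two nodes, and extend the amplification theorem, in the same model, to every sufficiently large $m$.

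*Subject classifications:* search/surveillance: patrol; dynamic programming: restless bandits, index policies.

## 1. Introduction

A control room with more cameras than screens must keep deciding which cameras to display. A maintenance crew faces a similar choice among machines, as does a base station polling its sensors. In each case a location grows more costly the longer it is neglected, and only a few locations can receive attention at once. A natural rule is to give each location a score, or *index*, and attend to those that score highest.

Whittle (1988) derived such indices from a Lagrangian relaxation, and Weber and Weiss (1990) proved their asymptotic optimality under a global stability condition. Costs that depend on the time since the last visit appear in maintenance scheduling (Anily et al. 1998) and in work on the age of information. In the latter setting, Tripathi and Modiano (2019) proved that the index policy is optimal for two sources with reliable channels, and Maatouk et al. (2020) analyzed many sources through a fluid limit. For arms whose rewards recover with rest, Kleinberg and Immorlica (2018) and Simchi-Levi et al. (2021) obtained approximation guarantees by bounding each arm's reward with a concave, piecewise linear function of its visit rate.

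This paper concerns the patrol model of Lin et al. (2013). Their Theorem 3, which we regard as their main theorem, says that the relaxation is *exactly* tight on suitably replicated complete graphs, and that an optimal policy follows the indices after a fixed initial stretch. Their argument has four stages:

1. Solve a single-node control problem for every visit charge.
2. Locate a maximizer of the resulting dual function.
3. Randomize between patrol patterns to obtain the correct total visit rate.
4. Realize that mixture with shifted copies of the patterns.

This description follows §§3.2.1–3.2.4 of their article. The details are in an electronic companion, which we have not consulted. We know of no other proof of the theorem.

We replace these stages with one ranking and one count. No single-node problem is solved, no patterns are mixed, and no phases are assigned. Tied indices and nodes that are never visited need no separate treatment. The resulting policy is stationary and works from every initial state, and $Q$ depends only on the bound on the attack times.

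Several ingredients are borrowed. The idea that replication lets visits be staggered is due to Lin et al. Our lower bound is a visit-rate bound of the Kleinberg–Immorlica kind, obtained here by a count familiar from patrolling games (Alpern et al. 2011). The ranking is classical marginal allocation (Fox 1966), and the formula for the increments of the index appears in Tripathi and Modiano (2019). What shortens the proof is the observation that *the index is also the marginal value of one more patroller permanently assigned to a node type*.

Section 2 describes the model, and §3 contains the entire proof of the amplification theorem. Section 4 gives supplementary results, which §3 does not use and whose proofs are in the appendix. Section 5 concludes.

## 2. The Amplified Patrol Model

There are $n$ node types. At a node of type $i$, attacks begin at rate $\lambda_i$, have duration $X_i$ with distribution function $F_i$, and cost $c_i\ge0$ if they finish undetected. Attack times are bounded. Let $B_i$ be the least positive integer with $F_i(B_i)=1$, and let $B=\max_iB_i$.

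The *$m$-fold amplification* has $m$ nodes of each type and $m$ patrollers on a complete graph. Thus any set of at most $m$ nodes can be visited in each period $t=1,2,\dots$. The case $m=1$ is the base problem.

A node of type $i$ has a state $s\in\{1,\dots,B_i+1\}$. Its next state is $1$ if it is visited, and $\min(s+1,B_i+1)$ otherwise. Hence, for $k\le B_i$ and in any period $t>k$, *its state is at most $k$ exactly when it was visited in one of the preceding $k$ periods*. The initial states are fixed but arbitrary.

The node's expected cost in a period and its index are, respectively,

$$
g_i(s)=c_i\lambda_i\int_{s-1}^{s}F_i(u)\,du,
\qquad
W_i(s)=s\,g_i(s+1)-\sum_{j=1}^{s}g_i(j). \tag{1}
$$

These are Equations (1) and (12) of Lin et al. We take them as definitions for all integers $s\ge1$.

As in their paper, a *policy* maps the vector of states to the set of nodes to visit. Its trajectory is eventually periodic, so each node $v$ has a long-run cost rate $V_v$ and a long-run visit rate $\mu_v\in[0,1]$. Let $C^{\mathrm{OPT},m}$ be the minimum of $\sum_vV_v$ over policies that visit at most $m$ nodes per period.

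For a charge $w\ge0$, the Lagrangian relaxation is

$$
C^m(w)=\min\ \sum_v(V_v+w\mu_v)-wm, \tag{2}
$$

where the minimum is over policies that may visit any number of nodes. A feasible policy has $\sum_v\mu_v\le m$, so

$$
C^m(w)\le C^{\mathrm{OPT},m}\qquad\text{for all }w\ge0. \tag{3}
$$

## 3. Patrol by Permanent Teams

### 3.1. Lower Bound

Let $d_{ik}=g_i(k+1)-g_i(k)$. These increments are nonnegative because $F_i$ is nondecreasing. They vanish for $k>B_i$ because $g_i(s)=c_i\lambda_i$ for $s>B_i$. From now on, $k$ ranges over $1,\dots,B_i$ whenever type $i$ is under discussion. Telescoping in (1) gives

$$
g_i(s)=c_i\lambda_i-\sum_{k\ge s}d_{ik},
\qquad
W_i(s)=\sum_{k\le s}k\,d_{ik}. \tag{4}
$$

In words, a node saves $d_{ik}$ in every period in which its state is at most $k$.

Let $\rho_{vk}$ be the long-run fraction of such periods at a node $v$ of type $i$. One visit accounts for at most $k$ of them, so $\rho_{vk}\le\min(k\mu_v,1)$. Therefore, under every policy,

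$$
V_v=c_i\lambda_i-\sum_kd_{ik}\rho_{vk}\ \ge\ c_i\lambda_i-S_i(\mu_v),
\qquad\text{where } S_i(x)=\sum_kd_{ik}\min(kx,1). \tag{5}
$$

### 3.2. The Team Policy

Say that type $i$ is served *oldest first* if, in each period, the visits to that type go to its nodes of largest state, with ties broken in a fixed order.

**Lemma 1.** *If type $i$ is served oldest first and receives $R$ visits in a window of $k\le B_i$ consecutive periods, then these visits reach exactly $\min(R,m)$ distinct nodes.*

*Proof.* In the $j$th period of the window, the nodes already visited in the window have state less than $j$, and the others have state at least $j$. So no node is visited twice unless all $m$ are visited. ∎

Let $Q=\operatorname{lcm}(1,\dots,B)$, and let $m$ be a multiple of $Q$. Form the $n\times m$ table

$$
\Delta_i(r)=W_i(\lfloor m/r\rfloor)=\sum_{k:\,kr\le m}k\,d_{ik},
\qquad i=1,\dots,n,\quad r=1,\dots,m.
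$$

Mark its $m$ largest entries, preferring smaller $r$ in a tie, and let $w^*\ge0$ be the smallest marked entry. Each row is nonincreasing, so the marked entries of row $i$ are its first $r_i$ entries for some $r_i\ge0$. Thus $\sum_ir_i=m$, and

$$
\Delta_i(r)\ge w^*\ \text{ for }r\le r_i,
\qquad
\Delta_i(r)\le w^*\ \text{ for }r>r_i. \tag{6}
$$

The *team policy* visits $r_i$ nodes of type $i$ in every period, oldest first.

### 3.3. Optimality of the Team Policy

Because $B\le Q$, the following statement contains Theorem 3 of Lin et al. in full.

**Theorem 1.** *Consider the model of §2, with a complete graph and attack times bounded by $B$. Let $Q=\operatorname{lcm}(1,\dots,B)$ and $m=NQ$, where $N$ is any positive integer. Then*

$$
C^{\mathrm{OPT},m}=\max_{w\ge0}C^m(w).
$$

*From every initial state, the team policy is optimal and visits $m$ nodes of highest index in every period $t\ge B$.*

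*Proof.* **Cost.** By Lemma 1, in each period $t>B$ exactly $\min(kr_i,m)$ nodes of type $i$ have state at most $k$. By (4), the cost rate of the team policy is therefore

$$
C^{\mathrm{team}}=m\sum_i\bigl(c_i\lambda_i-S_i(r_i/m)\bigr).
$$

Each $k$ divides $m$. So on the interval $[(r-1)/m,\ r/m]$, the function $\min(kx,1)$ has slope $k$ if $kr\le m$ and slope $0$ otherwise, and $S_i$ has slope $\Delta_i(r)$. By (6), the point $x=r_i/m$ maximizes $S_i(x)-w^*x$ on $[0,1]$. Hence (5) gives, for every policy and every node $v$ of type $i$,

$$
V_v+w^*\mu_v\ \ge\ c_i\lambda_i-S_i(r_i/m)+w^*r_i/m. \tag{7}
$$

Summing over all nodes and using $\sum_ir_i=m$ yields

$$
C^m(w^*)\ge C^{\mathrm{team}}\ge C^{\mathrm{OPT},m}.
$$

By (3), both inequalities are equalities and $w^*$ maximizes $C^m$.

**Indices.** Take a node of type $i$ with state $s$ in period $t\ge B$. For each $k$, apply Lemma 1 to the window of $k$ periods ending with period $t$.

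- Suppose the node is visited in period $t$, so $r_i\ge1$. If $kr_i\le m$, the window contains no repeated visit, so $s\ge k$. By (4) and (6), $W_i(s)\ge\Delta_i(r_i)\ge w^*$.
- Suppose the node is not visited in period $t$, so $r_i<m$. If $s\ge k$, the window misses the node, so $kr_i<m$. Since $k$ divides $m$, this gives $k(r_i+1)\le m$. By (4) and (6), $W_i(s)\le\Delta_i(r_i+1)\le w^*$.

Thus the $m$ visited nodes have index at least $w^*$, and all other nodes have index at most $w^*$. ∎

**Example.** Let $n=3$ and $c_i\lambda_i=1$, with deterministic attack times $X_i=i$. Then $Q=6$. For $m=6$ the table is as follows, with the marked entries in bold.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\Delta_1(r)$ | **1** | 1 | 1 | 1 | 1 | 1 |
| $\Delta_2(r)$ | **2** | **2** | **2** | 0 | 0 | 0 |
| $\Delta_3(r)$ | **3** | **3** | 0 | 0 | 0 | 0 |

The teams have sizes $1$, $3$, and $2$, and $w^*=1$. Types 2 and 3 are eventually fully protected, and the optimal cost rate is $5$.

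## 4. Other Numbers of Patrollers

The proof of the amplification theorem is complete. We now use the same count when $Q$ need not divide $m$.

### 4.1. One Patroller

A *schedule* is any sequence of sets of visited nodes, whether or not a policy generates it. Its long-run averages are taken along any sequence of horizons on which all the $V_v$, $\mu_v$, and $\rho_{vk}$ converge. Relation (5) holds unchanged.

Say that a schedule *respects* $w$ at a node if, from some period on, the node is visited only when its index is at least $w$, and is passed over only when its index is at most $w$.

**Proposition 1.** *In the model of §2, fix $w\ge0$. There are numbers $\varphi_i(w)$, independent of $m$, such that every schedule satisfies $V_v+w\mu_v\ge\varphi_i(w)$ at every node $v$ of type $i$, with equality if it respects $w$ at $v$. Consequently, $C^m(w)=mC^1(w)$, and a schedule that makes exactly $m$ visits per period and respects $w$ at every node has cost rate $C^m(w)$.*

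The proof is in §A.1. Together with (4), the proposition gives the single-node result of Lin et al. (their Theorem 1). Indeed, with $W_i(0)=0$, visiting every $\ell$ periods respects each $w\in[W_i(\ell-1),W_i(\ell)]$. Never visiting respects each $w\ge W_i(B_i)=c_i\lambda_iE[X_i]$.

Their Theorem 2 also follows in a few lines, given in §A.2.

**Theorem 2.** *In the model of §2, let $n=2$ and $m=1$. Always visiting a node of highest index, with ties broken arbitrarily, gives cost rate $C^{\mathrm{OPT},1}=\max_{w\ge0}C^1(w)$.*

### 4.2. Many Patrollers

For general $m$, Corollary 1 of Lin et al. gives policies that follow the indices after a fixed time and come within $o(m)$ of the Lagrangian bound. If the team sizes are allowed to vary periodically, the gap is eventually zero.

**Theorem 3.** *For each base problem in the model of §2, there is an $m_0$ such that, for every $m\ge m_0$,*

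$$
C^{\mathrm{OPT},m}=m\max_{w\ge0}C^1(w).
$$

*For each such $m$ and each initial state, some optimal policy visits $m$ nodes of highest index in every period $t\ge B$.*

The proof is in §A.3. Their corollary follows by using any highest-index policy for the finitely many $m<m_0$.

Some restriction on $m$ is necessary. In the example of §3.3, the bound for $m=1$ is $5/6$. Attaining it requires equality in (7), which forces $\mu_v=1/i$ and $\rho_{vi}=1$ at the node of type $i$, for $i=2,3$. A policy would then eventually visit one node exactly every two periods and another exactly every three, and these visits would collide.

## 5. Conclusions

The amplification theorem follows from the fact that $R$ visits reach at most $\min(R,m)$ of $m$ nodes, and that oldest-first service attains this number in the relevant windows. The proof uses only that the one-period costs are nondecreasing and eventually constant.

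Like the original theorem, Theorems 1 and 3 allow an initial stretch in which the indices are not followed, and they allow ties to be broken suitably. They do not assert that the index heuristic is optimal when run from an arbitrary state. We have not tried to minimize $m_0$, and we do not address incomplete graphs or strategic attackers.

## Appendix. Proofs for Section 4

### A.1. Proof of Proposition 1

Drop the subscripts $i$ and $v$. With $W(0)=0$, define $a_k$ by

$$
ka_k=\min(W(k),w)-\min(W(k-1),w).
$$

By (4), $0\le a_k\le d_k$. Also $\sum_kka_k=\min(W(B_i),w)\le w$. Put $\varphi(w)=c\lambda-\sum_k(d_k-a_k)$. The equality in (5) rearranges to

$$
V+w\mu-\varphi(w)=\sum_k(d_k-a_k)(1-\rho_k)+\sum_ka_k(k\mu-\rho_k)+\Bigl(w-\sum_kka_k\Bigr)\mu .
$$

Every term on the right is nonnegative. If the schedule respects $w$, every term vanishes:

- If $a_k<d_k$, then $W(k)>w$. The node is eventually visited whenever its state is at least $k$, so $\rho_k=1$.
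- If $a_k>0$, then $W(k-1)<w$. Visits are eventually at least $k$ periods apart, so $\rho_k=k\mu$.
- If $\sum_kka_k<w$, then all indices of the node are below $w$, so $\mu=0$.

The unconstrained policy that visits exactly the nodes of index at least $w$ respects $w$ everywhere. Hence $C^m(w)=m\bigl(\sum_i\varphi_i(w)-w\bigr)=mC^1(w)$. The last assertion follows by summing the nodewise equalities and using $\sum_v\mu_v=m$. ∎

### A.2. Proof of Theorem 2

Let $w=\max(W_1(1),W_2(1))$. Indices are nondecreasing in the state, so the larger of the two current indices is always at least $w$. From period 2 on, one node is in state 1, so the smaller is at most $w$. The schedule therefore respects $w$ and has cost rate $C^1(w)$ by Proposition 1. A fixed tie-breaking order gives a feasible policy with this cost, so (3) finishes the proof. ∎

### A.3. Proof of Theorem 3

We need a rounding lemma, which rests on the usual decomposition of rationals into partial fractions. Its sequences may take negative values.

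**Lemma 2.** *Let $x_1,\dots,x_n$ be rationals with integer sum $\sigma$, and let $q_i$ be the denominator of $x_i$ in lowest terms. There are integer sequences $y_i(t)$ such that $y_i(t+q_i)=y_i(t)$, the mean of $y_i$ is $x_i$, and $\sum_iy_i(t)=\sigma$ for all $t$.*

*Proof.* Suppose first that one denominator, say $q_n$, is a multiple of all the others. Then take

$$
y_i(t)=\lfloor tx_i\rfloor-\lfloor(t-1)x_i\rfloor\quad(i<n),
\qquad
y_n(t)=\sigma-\sum_{i<n}y_i(t).
$$

In general, let $L=\prod_pp^{e_p}>1$ be a common denominator, factored into primes. The numbers $L/p^{e_p}$ have greatest common divisor 1, so there are integers $b_p$, divisible by $L/p^{e_p}$, with $\sum_pb_p=1$. For each $p$, the numbers $b_px_1,\dots,b_px_n$ have integer sum, and their denominators are powers of $p$. The first case therefore applies to them. The denominator of $b_px_i$ divides $q_i$, so adding the resulting sequences over $p$ proves the lemma. ∎

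*Proof of Theorem 3.* Let $\Delta_i$, $r_i$, and $w^*$ be those of §3.2 for $Q$ patrollers. Apply Lemma 2 to $x_i=r_i/Q$, and put $A=Q\max_{i,t}|y_i(t)-x_i|$.

Suppose $m>QBA$. Write $m=NQ+j$ with $0\le j<Q$, and define the integers

$$
u_i(t)=Nr_i+j\,y_i(t).
$$

Then $\sum_iu_i(t)=m$ and $|u_i(t)-mx_i|\le A$. If $x_i\in\{0,1\}$, then $q_i=1$ and $u_i(t)=mx_i$. Otherwise $mx_i$ is at distance at least $m/Q>A$ from both $0$ and $m$. In either case $0\le u_i(t)\le m$, so we may visit $u_i(t)$ nodes of type $i$ in period $t$, oldest first.

Let $R$ be the number of visits to type $i$ in a window of $k\le B_i$ periods. If $kr_i=Q$, then $q_i=k$, so $R=kmx_i=m$. Otherwise,

$$
|R-kmx_i|\le kA<m/Q\le|kmx_i-m|.
$$

In both cases, $R-m$ has the same sign (negative, zero, or positive) as $kr_i-Q$.

Now take a node of type $i$ with state $s$ in a period $t\ge B$, and apply Lemma 1 as in Theorem 1.

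- If the node is visited, then $r_i\ge1$. Whenever $kr_i\le Q$, we have $R\le m$ and hence $s\ge k$. So its index is at least $\Delta_i(r_i)\ge w^*$.
- If the node is not visited, then $r_i<Q$. Whenever $s\ge k$, we have $R<m$ and hence $k(r_i+1)\le Q$. So its index is at most $\Delta_i(r_i+1)\le w^*$.

Thus $w^*$ separates the visited nodes from the others in every period $t\ge B$.

It remains to turn this schedule into a stationary policy. For each state vector $\mathbf s$ on its trajectory, choose a period $\tau(\mathbf s)$ in which $\mathbf s$ occurs. Take $\tau(\mathbf s)\ge B$ if possible, and take the last occurrence otherwise. In state $\mathbf s$, let the policy act as the schedule does in period $\tau(\mathbf s)$. Off the trajectory, use any feasible action.

The next state $\mathbf s'$ lies on the trajectory and satisfies $\tau(\mathbf s')\ge\min(\tau(\mathbf s)+1,B)$. From period $B$ on, the policy therefore copies only decisions that the schedule made in periods $t\ge B$. So it visits $m$ nodes of highest index in those periods and respects $w^*$. By Proposition 1 its cost rate is $C^m(w^*)=mC^1(w^*)$, and (3) completes the proof. ∎

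## References

Alpern S, Morton A, Papadaki K (2011) Patrolling games. *Oper. Res.* 59(5):1246–1257.

Anily S, Glass CA, Hassin R (1998) The scheduling of maintenance service. *Discrete Appl. Math.* 82:27–42.

Fox B (1966) Discrete optimization via marginal analysis. *Management Sci.* 13(3):210–216.

Kleinberg R, Immorlica N (2018) Recharging bandits. *Proc. 59th IEEE Sympos. Foundations of Computer Science (FOCS)*.

Lin KY, Atkinson MP, Chung TH, Glazebrook KD (2013) A graph patrol problem with random attack times. *Oper. Res.* 61(3):694–710.

Maatouk A, Kriouile S, Assaad M, Ephremides A (2020) On the optimality of the Whittle's index policy for minimizing the age of information. arXiv:2001.03096.

Simchi-Levi D, Zheng Z, Zhu F (2021) Offline planning and online learning under recovering rewards. arXiv:2106.14813.

Tripathi V, Modiano E (2019) A Whittle index approach to minimizing functions of age of information. arXiv:1908.10438.

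Weber R, Weiss G (1990) On an index policy for restless bandits. *J. Appl. Probab.* 27(3):637–648.

Whittle P (1988) Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A:287–298.
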